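# One Step Down: A Short Proof of the Gap Characterization for Moduli of Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised transfer learning, a source sample and a target sample can sometimes be worth more together than the better of the two alone. Hanneke and Kpotufe express this as a *gap* between two moduli of transfer. Their main structural theorem says that there is no gap exactly when source and target excess risks obey two monotonicity conditions. Its proof inverts the weak modulus and builds a sequence of approximating subclasses on dyadic grids.

We give a direct proof, in the same generality, with no such construction. The difficult implication follows by applying the no-gap identity once, at the source excess risk of a single hypothesis. The same step gives a short proof of their further equivalence with pseudo-denseness of monotone subclasses.

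## 1 Introduction

*Supervised transfer learning* asks for a predictor with small risk under a target distribution $Q$, given labeled samples from both $Q$ and a source distribution $P$. A basic question is whether the samples can complement each other, or whether one may as well keep the more useful one.

Hanneke and Kpotufe [HK24] study this question through two functions. The *weak modulus* $\delta(b)$ is the worst target excess risk of a hypothesis with source excess risk at most $b$. The *strong modulus* $\delta(a,b)$ is the analogous quantity after discarding all hypotheses with target excess risk above $a$. If the target and source samples support accuracies $a$ and $b$, the better sample guarantees $\min\{a,\delta(b)\}$, while the pair guarantees roughly $\delta(a,b)$. Their Gap Characterization [HK24, Theorem 4] determines when these guarantees always coincide. That theorem is the subject of this note.

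For intuition, plot each hypothesis in the plane, with source excess risk on the horizontal axis and target excess risk on the vertical axis. Take a hypothesis $h'$ above height $a$, and set the source accuracy equal to the abscissa of $h'$. The weak modulus at that accuracy exceeds $a$, because of $h'$ itself. If there is no gap, the strong modulus must then reach $a$. For the relevant heights $a$, this produces a hypothesis near height $a$ that is no further right than $h'$, which is the pair that monotonicity asks for.

**Formal Overview of Results.** The class and the loss are arbitrary, subject to finite risks. We assume no compactness, boundedness, or existence of minimizers.

- *Gaps.* Theorem 1 is the Gap Characterization. In [HK24], the implication from no gap to monotonicity takes four lemmas and three corollaries, involving an inverse modulus, nested grids, three approximation parameters and a recursive selection. We replace all of it by the step just described. The other implications were already short, and our proofs of them are condensed forms of the original ones.

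- *Monotone subclasses.* The original construction also shows that monotone subclasses are pseudo-dense. So that nothing is lost, Theorem 3 in the appendix recovers this by iterating the same step. Theorem 1 does not depend on it.

- *Rates.* For completeness, Theorem 2 derives the adaptive bound of [HK24, Theorem 3] from our one preliminary lemma. The procedure and the case distinction there are theirs.

**Other Related Works.** The only earlier proof of Theorem 1 that we know is in [HK24, Appendix C]. The germ of our argument can be found there: in one boundary case of the recursive selection (the corollary "Conditional choice of $h_i$"), the no-gap identity is applied at the source excess risk of the previously selected hypothesis. Our observation is that this move works in every case, and by itself suffices for the theorem. Lemma 1 below also appears, inside the proof of their lemma "Gaps are Intervals". We prove everything that we use.

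The weak modulus has its origins in discrepancy measures for domain adaptation [MMR09, BBC+10] and in the transfer exponent of [HK19]. Among later works, [DK25] use it to analyze stochastic gradient methods for convex losses, and [KJB+26] study the finite-sample gains from using target data to choose among causally motivated source predictors. These works address rates and algorithms rather than the characterization of gaps.

## 2 Preliminaries

### 2.1 Basic Definitions

A *transfer problem* $(P,Q,\mathcal H,\ell)$ consists of two distributions on $\mathcal X\times\mathcal Y$, a nonempty class $\mathcal H$ of measurable maps $\mathcal X\to\mathcal Y$, and a nonnegative loss $\ell$. As in [HK24], the risks $R_\mu(h)\doteq\mathbb E_\mu\,\ell(h(X),Y)$ are finite for $\mu\in\{P,Q\}$ and $h\in\mathcal H$. We abbreviate the two **excess risks** as

$$p(h)\doteq R_P(h)-\inf_{\mathcal H}R_P,\qquad q(h)\doteq R_Q(h)-\inf_{\mathcal H}R_Q .$$

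For $0<a\le\infty$ and $b>0$, let

$$\mathcal H_Q(a)\doteq\{h:q(h)\le a\},\qquad \mathcal H_P(b)\doteq\{h:p(h)\le b\},\qquad m(a)\doteq\inf_{\mathcal H_Q(a)}p .$$

Both sets are nonempty, and $m(\infty)=0$.

### 2.2 The Moduli and Their Pivots

The notions in this subsection and in Section 3.1 are those of [HK24].

**Definition 1 (Moduli).** The **strong** and **weak moduli** are

$$\delta(a,b)\doteq\sup\{q(h):\ q(h)\le a,\ p(h)\le m(a)+b\},$$

$$\delta(b)\doteq\delta(\infty,b)=\sup\{q(h):\ p(h)\le b\}.$$

Both are nondecreasing in $b$.

**Definition 2 (Pivots).** The **upper** and **lower pivots**, with values in $[0,\infty]$, are

$$\varepsilon^\sharp\doteq\lim_{b\downarrow0}\delta(b)=\inf_{b>0}\delta(b),\qquad \varepsilon_{P,Q}\doteq\lim_{b\downarrow0}\ \inf_{\mathcal H_P(b)}q=\sup_{b>0}\ \inf_{\mathcal H_P(b)}q .$$

**Definition 3 (Achievable Levels).** Let $A\subset[0,\infty)$ be the closure of $\{q(h):h\in\mathcal H\}$. For finite $a>0$, put $\ddot a\doteq\max(A\cap[0,a])$.

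The maximum exists because $A$ is closed and contains $0$. Since $q(h)\le a$ implies $q(h)\le\ddot a$, we always have

$$\delta(a,b)\le\ddot a. \tag{1}$$

### 2.3 A Property of the Moduli

**Lemma 1.** *Let $0<a'\le a\le\infty$ and $b>0$. If $\delta(a,b)\le a'$, then $m(a')=m(a)$.*

*Proof.* The infimum of $p$ over $\{h\in\mathcal H_Q(a):p(h)\le m(a)+b\}$ is $m(a)$. By hypothesis this set is contained in $\mathcal H_Q(a')$, which is contained in $\mathcal H_Q(a)$. ∎

If $a>\varepsilon^\sharp$, then $\delta(\infty,b_0)\le a$ for some $b_0>0$, so the lemma gives $m(a)=m(\infty)=0$. Hence

$$\delta(a,b)=\sup\{q(h):\ q(h)\le a,\ p(h)\le b\}\qquad\text{for all }a>\varepsilon^\sharp,\ b>0. \tag{2}$$

## 3 The Gap Between the Moduli

### 3.1 Preliminaries

From now on $a$ and $b$ are finite and positive. We say there is **no gap at level $a$** if

$$\delta(a,b)=\min\{\ddot a,\delta(b)\}\quad\text{for all }b>0 .$$

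**Definition 4.** The problem is **monotonic above $\varepsilon^\sharp$** if the following holds whenever $a\in A$ and $\varepsilon^\sharp<a<\delta(b)$. For all real $s<a$ and $t<\delta(b)$, there are $h,h'\in\mathcal H$ with

$$s<q(h)\le a,\qquad t<q(h')\le\delta(b),\qquad p(h)\le p(h')\le b .$$

**Definition 5.** The problem is **anti-monotonic below $\varepsilon^\sharp$** if $\lim_{b\downarrow0}\delta(a,b)=\ddot a$ whenever $0<a\le\varepsilon^\sharp$.

**Remark 1.** In [HK24], Definition 4 is written with the intervals $[a-\tau,a]$ and $[\delta(b)-\tau,\delta(b)]$, for all $\tau>0$. This is the same condition when $\delta(b)$ is finite. When $\delta(b)=\infty$, our form asks for arbitrarily large $q(h')$. Example 2 shows why this reading is needed.

### 3.2 The Characterization and Its Proof

**Theorem 1 (Gap Characterization; [HK24, Theorem 4]).** *A transfer problem satisfies $\delta(a,b)=\min\{\ddot a,\delta(b)\}$ for all $a,b>0$ if and only if it is monotonic above $\varepsilon^\sharp$ and anti-monotonic below $\varepsilon^\sharp$.*

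*Proof.* We treat the levels on the two sides of the pivot separately.

– *Below the pivot.* Let $a\le\varepsilon^\sharp$. Then $\min\{\ddot a,\delta(b)\}=\ddot a$ for every $b$. The function $\delta(a,\cdot)$ is nondecreasing and, by (1), at most $\ddot a$. It is therefore identically $\ddot a$ exactly when its limit at $0$ is $\ddot a$.

– *Above the pivot, no gap implies monotonicity.* We first prove a *descent* property:

> **(D)** If $a\in A$, $\ \varepsilon^\sharp<a<q(h')$ and $s<a$, then some $h\in\mathcal H$ has $s<q(h)\le a$ and $p(h)\le p(h')$.

Put $b'\doteq p(h')$. This is positive, since otherwise $h'$ would lie in every $\mathcal H_P(b)$, giving $q(h')\le\varepsilon^\sharp$. Now $\delta(b')\ge q(h')>a=\ddot a$, so the absence of a gap gives $\delta(a,b')=a$. By (2), this is (D).

Given $a,b,s,t$ as in Definition 4, the definition of $\delta(b)$ provides $h'\in\mathcal H_P(b)$ with $\max\{a,t\}<q(h')\le\delta(b)$. Then (D) provides $h$.

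– *Above the pivot, monotonicity implies no gap.* Let $a>\varepsilon^\sharp$ and $b>0$. If $\delta(b)\le a$, the constraint $q(h)\le a$ in (2) is redundant. Thus $\delta(a,b)=\delta(b)$, which equals $\min\{\ddot a,\delta(b)\}$ by (1).

Suppose instead that $\delta(b)>a$. By (1), it suffices to show $\delta(a,b)\ge\ddot a$. If $\ddot a>\varepsilon^\sharp$, then for every $s<\ddot a$, Definition 4 at $(\ddot a,b)$ gives an $h$ with $s<q(h)\le\ddot a$ and $p(h)\le b$, and we conclude by (2). If $\ddot a\le\varepsilon^\sharp$, choose $b_0<b$ with $\delta(b_0)\le a$. The case already treated then gives

$$\delta(a,b)\ge\delta(a,b_0)=\delta(b_0)\ge\varepsilon^\sharp\ge\ddot a. \qquad ∎$$

**Remark 2.** The last two parts form a cycle of implications. So (D), monotonicity above $\varepsilon^\sharp$, and the absence of gaps at all levels $a>\varepsilon^\sharp$ are equivalent, whatever happens below the pivot.

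### 3.3 Examples

**Example 1 (Finite Classes).** Let $\mathcal H$ be finite, and put $\phi(u)\doteq\min\{p(h):q(h)=u\}$ for $u\in A$. Then $\varepsilon^\sharp$ is the largest zero of $\phi$, and $\lim_{b\downarrow0}\delta(a,b)$ is the largest minimizer of $\phi$ on $A\cap[0,a]$. Anti-monotonicity therefore says that $\phi$ is nonincreasing up to $\varepsilon^\sharp$, and (D) says that it is nondecreasing afterwards. So there is no gap exactly when the graph of $\phi$ is a single valley.

Any set $S\subset[0,\infty)^2$ on which both coordinates have infimum $0$ is the set of pairs $(p(h),q(h))$ of some transfer problem. Indeed, take the absolute loss, let $P$ and $Q$ be point masses at $(x_P,0)$ and $(x_Q,0)$, and let $\mathcal H$ consist of the functions on $\{x_P,x_Q\}$ with $(h(x_P),h(x_Q))\in S$. We may thus specify a problem by giving $S$.

**Example 2 (Infinite Modulus).** Let $S=\{(\min\{u,1\},u):u\ge0\}$. For $b<1$ we have $\delta(b)=b$ and $\delta(a,b)=\min\{a,b\}$. For $b\ge1$ we have $\delta(b)=\infty$ and $\delta(a,b)=a$. Thus $\varepsilon^\sharp=0$ and there is no gap, although no $q(h')$ is within a finite distance of $\delta(1)$.

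## 4 Adaptive Rates

We now turn to the learning guarantee that gives the strong modulus its statistical meaning. The learner receives independent samples $S_P$ and $S_Q$ from $P$ and $Q$.

**Definition 6 ([HK24]).** Let $\epsilon>0$, $0<\tau\le1$ and $C>1$. A set $\hat{\mathcal H}$ computed from $S_\mu$ is an **$(\epsilon,\tau,C)$-strong confidence set** under $\mu$ if $\mathcal H_\mu(\epsilon/C)\subset\hat{\mathcal H}\subset\mathcal H_\mu(\epsilon)$ with probability at least $1-\tau$.

The procedure takes three such sets:

- $\hat{\mathcal H}_Q^\sharp$ under $Q$, with parameters $(\epsilon_Q,\tau,C^\sharp)$;
- $\hat{\mathcal H}_Q^\flat$ under $Q$, with parameters $(\epsilon_Q/C^\sharp,\tau,C^\flat)$;
- $\hat{\mathcal H}_P$ under $P$, with parameters $(\epsilon_P,\tau,C)$.

Let $\tilde h$ be an exact or approximate minimizer of the empirical source risk over $\hat{\mathcal H}_Q^\flat$, chosen arbitrarily if that set is empty. Let $\tilde\varepsilon_P>0$, which may depend on $S_Q$, be its accuracy on that set. That is, conditionally on any $S_Q$ for which the set is nonempty, with probability at least $1-\tau$,

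$$p(\tilde h)\le\inf_{\hat{\mathcal H}_Q^\flat}p+\tilde\varepsilon_P. \tag{3}$$

**Algorithm 1 ([HK24]).** Output any $\hat h\in\hat{\mathcal H}_Q^\sharp\cap\hat{\mathcal H}_P$. If there is none, output $\hat h=\tilde h$.

The displayed algorithm in [HK24] has $\sharp$ in place of $\flat$ in the fallback step. We follow their theorem and its proof, both of which use $\flat$.

**Theorem 2 ([HK24, Theorem 3]).** *With probability at least $1-4\tau$,*

$$q(\hat h)\le\begin{cases}\delta(\epsilon_Q,\epsilon_P)&\text{if }\epsilon_Q>\varepsilon_{P,Q}\text{ or }\hat{\mathcal H}_Q^\sharp\cap\hat{\mathcal H}_P\ne\emptyset,\\[2pt] C^\flat\,\delta(\epsilon_Q/C^\sharp,\tilde\varepsilon_P)&\text{otherwise.}\end{cases}$$

*Proof.* By a union bound, we may assume the three confidence events and (3). If the intersection is nonempty, then $q(\hat h)\le\epsilon_Q$ and $p(\hat h)\le\epsilon_P$, so $q(\hat h)\le\delta(\epsilon_Q,\epsilon_P)$ by Definition 1.

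Suppose it is empty, and put $a\doteq\epsilon_Q/C^\sharp$. Then $q(\hat h)\le a$. Also $m(a)>0$, because $\mathcal H_Q(a)$ is disjoint from $\mathcal H_P(\epsilon_P/C)$.

– If $\epsilon_Q>\varepsilon_{P,Q}$, then $\mathcal H_Q(\epsilon_Q)$ meets every $\mathcal H_P(b)$, so $m(\epsilon_Q)=0\ne m(a)$. Lemma 1 forces $\delta(\epsilon_Q,\epsilon_P)>a\ge q(\hat h)$.

– The second bound is immediate if $\delta(a,\tilde\varepsilon_P)>a/C^\flat$. Otherwise Lemma 1 gives $m(a/C^\flat)=m(a)$. Since $\mathcal H_Q(a/C^\flat)\subset\hat{\mathcal H}_Q^\flat\subset\mathcal H_Q(a)$, the infimum in (3) is then $m(a)$. Hence $q(\hat h)\le\delta(a,\tilde\varepsilon_P)$ by Definition 1. ∎

## 5 Final Remarks

*Different Losses.* The proof of Theorem 1 uses only that $p$ and $q$ are real functions with infimum zero on a common set. It applies unchanged if source and target risks are defined by different losses.

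*Lower Bounds.* We have not revisited the minimax lower bounds of [HK24]. They concern the statistical tightness of the moduli and play no role in the characterization.

## References

[BBC+10] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. *Machine Learning* 79, 2010.

[DK25] Y. Deng and S. Kpotufe. Mixed-sample SGD: an end-to-end analysis of supervised transfer learning. arXiv:2507.04194, 2025.

[HK19] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.

[HK24] S. Hanneke and S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189. Theorem numbers refer to the version with this title.

[KJB+26] J. Kostin, K. Jalaldoust, E. Bareinboim, S. Kpotufe and F. Yang. How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680, 2026.

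[MMR09] Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.

## Appendix A. Pseudo-Dense Monotone Subclasses

### A.1 Additional Definitions

**Definition 7.** A subclass is **monotone** if $p(h')<p(h)$ implies $q(h')\le q(h)$ for all its members $h,h'$. Equivalently, its pairs $(p,q)$ form a chain in the coordinatewise order.

**Definition 8 ([HK24]).** Monotone subclasses are **pseudo-dense** if there are monotone $\mathcal H_1,\mathcal H_2,\ldots\subset\mathcal H$ such that, as $k\to\infty$:

(i) $\sup\{q(h):h\in\mathcal H_k,\ q(h)\le a\}\to a$ for every $a\in A$ with $a>\varepsilon^\sharp$;

(ii) $\sup\{q(h):h\in\mathcal H_k,\ p(h)\le b\}\to\delta(b)$ for every $b>0$ with $\delta(b)>\varepsilon^\sharp$.

**Remark 3 (Ties).** The definition of a monotone subclass printed in [HK24] has the premise $p(h')\le p(h)$. This would forbid two members with equal $p$ and different $q$. Their construction permits such ties, as does Definition 7, and the equivalence below requires them. For instance, $S=\{(0,0),(1,1),(1,2)\}$ has no gap by Example 1, while (i) forces both $(1,1)$ and $(1,2)$ into $\mathcal H_k$ for large $k$.

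### A.2 Equivalence with Monotonicity

**Theorem 3 (cf. [HK24, Appendix C]).** *A transfer problem is monotonic above $\varepsilon^\sharp$ if and only if monotone subclasses are pseudo-dense. In that case the $\mathcal H_k$ can be taken finite.*

The point is that repeated descent turns any finite set into a chain.

**Lemma 2.** *Assume (D). Let $F$ be a nonempty finite set of hypotheses with $q>\varepsilon^\sharp$, and let $\eta>0$. There is a finite monotone subclass that contains, for each $g\in F$, some $h$ with*

$$p(h)\le p(g)\qquad\text{and}\qquad q(g)-\eta<q(h)\le q(g).$$

*Proof.* Let $a_1>\dots>a_n$ be the values of $q$ on $F$, and let $g_i$ minimize $p$ among the members of $F$ with $q=a_i$. Decrease $\eta$ so that $a_{i-1}-\eta\ge a_i$ for all $i\ge2$.

Put $h_1\doteq g_1$. Given $h_{i-1}$ with $q(h_{i-1})>a_{i-1}-\eta\ge a_i$, property (D) provides $h$ with $a_i-\eta<q(h)\le a_i$ and $p(h)\le p(h_{i-1})$. Let $h_i$ minimize $p$ over $\{h,g_i\}$. Then

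$$a_i-\eta<q(h_i)\le a_i\qquad\text{and}\qquad p(h_i)\le\min\{p(g_i),p(h_{i-1})\}.$$

Both $p$ and $q$ are nonincreasing along $h_1,\dots,h_n$, so this is the required subclass. ∎

*Proof of Theorem 3.* Suppose monotone subclasses are pseudo-dense, and let $a,b,s,t$ be as in Definition 4. For large $k$, conditions (i) and (ii) give $h,h'\in\mathcal H_k$ with $s<q(h)\le a$, $\ q(h')>\max\{a,t\}$ and $p(h')\le b$. Since $q(h)<q(h')$ and $\mathcal H_k$ is monotone, $p(h)\le p(h')$, as required.

Conversely, suppose the problem is monotonic above $\varepsilon^\sharp$, so that (D) holds by Remark 2. If no hypothesis has $q>\varepsilon^\sharp$, then (i) and (ii) are vacuous. Otherwise, we first pass to a countable set by a standard separability argument.

For each rational $r>\varepsilon^\sharp$ such that $\{h:q(h)>r\}$ is nonempty, choose in that set a minimizing sequence for $p$ and another for $q$. Whenever the infimum is attained, include a minimizer. List all the chosen hypotheses as $f_1,f_2,\ldots$, and let $\mathcal H_k$ be the subclass given by Lemma 2 for $F=\{f_1,\dots,f_k\}$ and $\eta=1/k$.

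Consider any $g\in\mathcal H$ and $s$ with $\varepsilon^\sharp<s<q(g)$. Using a rational $r\in(s,q(g))$, we find $f_i$ and $f_j$, both with $q>s$, such that $q(f_i)\le q(g)$ and $p(f_j)\le p(g)$. By Lemma 2, for all large $k$ the class $\mathcal H_k$ therefore contains $h,h'$ with

$$s<q(h)\le q(g),\qquad s<q(h'),\qquad p(h')\le p(g). \tag{4}$$

– For (i), let $\varepsilon^\sharp<s<a$. Since $a\in A$, some $g$ has $q(g)>s$. Applying (D) if $q(g)>a$, we may assume $s<q(g)\le a$. The hypothesis $h$ in (4) shows that the supremum in (i) eventually lies in $(s,a]$.

– For (ii), let $\varepsilon^\sharp<s<\delta(b)$, and choose $g\in\mathcal H_P(b)$ with $q(g)>s$. The hypothesis $h'$ in (4) shows that the supremum in (ii) eventually lies in $(s,\delta(b)]$.

Letting $s$ increase to $a$ and to $\delta(b)$, respectively, gives both limits. ∎
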